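# The Lifetime Capacity of Locally Private Users and the Optimal Learning Curves of Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with a lifetime local differential privacy (LDP) budget $\epsilon$, a user may be selected any number of times, but its total leakage may not exceed $\epsilon$. We determine how much can be learned under this constraint, and how soon. We first show that the information capacity per user is exactly $\kappa$ nats, where $1/\kappa=1/(e^{\epsilon}-1-\epsilon)+1/(e^{-\epsilon}-1+\epsilon)$. This is strictly more than any division of the budget among rounds can deliver, and twice as much as $\epsilon\to0$. It yields the exact exponent of the error floor of unlimited training. We then characterize the attainable learning curves for smooth, strongly convex objectives in high dimension. A conservation law bounds the whole curve of every protocol, and an algorithm that hears each user once matches it. The match is within a constant factor in the number of users in general, and asymptotically exact away from the floor. As consequences, we obtain the optimal accuracy at each wall-clock time for any latency-driven selection policy, and the exact cost of an unknown training horizon.

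## I. Introduction

In federated learning (FL), a server trains a model through repeated exchanges with users who keep their data [2]. Latency limits the number of users in each round. Local differential privacy (LDP) [3] limits what each user may reveal over all rounds together.

Peleg et al. [1] treat the two limits jointly. Their method, PAUSE, supports unlimited training by giving the $i$th participation of a user a budget $\epsilon_i$, with $\sum_i\epsilon_i=\epsilon$. It selects users by a reward that combines latency, remaining budget and participation frequency. Their analysis concerns this reward, so it leaves open which accuracies are attainable over time. It also leaves open whether dividing the budget is the right way to spend it.

Earlier work answers parts of these questions. The largest mutual information of a single LDP message is known [4], [5]. For repeated participation, the information per user is known to be $O(\min\{\epsilon,\epsilon^2\})$ [6], [7], and repeated participation is known to help on specially constructed tasks [8], [9].

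The closest statistical work is that of Kent, Berrett and Yu [10], in which each user speaks once. They show that a fixed population has an error floor even with infinite local data. The information per user in their upper and lower bounds is $\min\{\epsilon,\epsilon^2\}/20$ and $12\min\{\epsilon,\epsilon^2\}$, respectively. They also give rates for finite datasets up to logarithmic factors; see [11] for convex optimization.

Optimal constants are known for non-interactive unbiased mean estimation [12], [13]. User-level privacy on streams has been studied with a trusted server [14], [15], and dividing the population rather than the budget is used for windowed LDP in [16]. These works determine neither the capacity under repeated participation nor the set of attainable learning curves.

We give two main results.

- **Capacity (Theorem 1).** We find the exact number of nats that a user can convey over its lifetime. It is attained by selecting each user many times and retiring it when a public random walk reaches a given range. No division of the budget attains it.
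- **Learning curves (Theorems 2 and 3).** Suppose each user holds $n_t$ samples in round $t$. Keeping the error per coordinate below $1/J_t$ for all $t$ takes a number of users proportional to $d\,[\ln J_\infty+\sum_t (J_t-J_{t-1})/n_t]$, where $d$ is the dimension. When the sum dominates, we find the exact constant.

Together, they show that selecting a user again gains nothing to first order when sampling noise limits the accuracy, whereas it can double the error exponent when local data are abundant.

Section II sets up the model. Sections III and IV present the two results, Section V evaluates the constants, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $y^+=\max\{y,0\}$. We write $I$ for mutual information and $D$ for relative entropy.

## II. System Model and Preliminaries

### A. Preliminaries: Federated Learning

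There are $K$ users, whose samples are drawn independently from an unknown distribution $P$. In round $t$, user $k$ holds its first $n_{k,t}\ge1$ samples. The counts $n_{k,t}$ are deterministic and nondecreasing in $t$, and we write $n_t$ when they do not depend on $k$. Constant counts give the static datasets of [1].

For a known loss $f$, the goal is to find the minimizer $\theta^*$ of $F(\theta)=\mathbb E_{\xi\sim P}f(\theta;\xi)$ over $\mathbb R^d$. We assume:

- **A1.** $F$ is $1$-strongly convex and $L$-smooth, and $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|^2\le d\}$.
- **A2.** $\mathbb E\exp\langle w,\nabla f(\theta;\xi)-\nabla F(\theta)\rangle\le e^{\|w\|^2/2}$ for all $w$ and $\theta$.

Estimating the mean of $\mathcal N(\theta^*,I_d)$ with $f=\frac12\|\theta-\xi\|^2$ is an example with $L=1$.

In round $t$ the server selects a set $\mathcal S_t$ of at most $m$ users, receives one message from each, and outputs a model $\theta_t$. A round lasts as long as its slowest user takes. The latencies are independent of the data and of the users' private randomness. The *learning curve* of a protocol is

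$$R_t=\sup\ \tfrac1d\,\mathbb E\|\theta_t-\theta^*\|^2,$$

where the supremum is over all problems satisfying A1 and A2.

### B. Preliminaries: Local Differential Privacy

The transcript $Z$ contains all messages, selections, latencies and public randomness. Each message has a density $Q(z|x)$ that may depend on the sender's data $x$ and on the earlier transcript. All spaces are standard Borel, so the suprema below are universally measurable. We list simultaneous messages in an arbitrary order.

Let $\ell_k(x)$ be the product of the densities of the messages of user $k$, evaluated at data $x$. The density of the transcript is $\prod_k\ell_k(x_k)$ times a factor that does not depend on the data.

**Definition 1.** A protocol is *$\epsilon$-LDP* if $\ell_k(x)\le e^\epsilon\ell_k(x')$ for all $k,x,x'$ and every finite transcript. It is *budget-splitting* if each message satisfies $Q(z|x)\le e^{\epsilon_i}Q(z|x')$, where the possibly adaptive levels $\epsilon_i$ of each user sum to at most $\epsilon$.

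Messages that are impossible under every input are discarded, so $\ell_k>0$. Budget-splitting protocols are $\epsilon$-LDP. They include PAUSE and every $\epsilon$-LDP protocol in which each user speaks once.

### C. Problem Formulation

We optimize over all selection policies, privacy mechanisms and aggregation rules, and ask:

- **Q1.** How much can $K$ users convey in an unlimited number of rounds?
- **Q2.** Which learning curves $(R_t)$ are attainable?

In asymptotic statements, $\epsilon>0$ and $L$ are fixed unless stated otherwise.

## III. The Lifetime Capacity of a User

### A. Capacity Theorem

Let $\phi(u)=e^u-1-u$ and $b=\epsilon/(1-e^{-\epsilon})$. Define

$$\kappa(\epsilon)=\Big(\frac1{\phi(\epsilon)}+\frac1{\phi(-\epsilon)}\Big)^{-1},\qquad \kappa_1(\epsilon)=b-1-\ln b. \tag{1}$$

The second quantity is the capacity of a single LDP message over large alphabets (cf. [4], [5]). The next theorem does not use A1 or A2.

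**Theorem 1.** *Let the users' data $X=(X_1,\dots,X_K)$ have any joint law.*

*(a) Every $\epsilon$-LDP protocol satisfies $I(X;Z)\le K\kappa(\epsilon)$ after any number of rounds.*

*(b) For each $0<r<\kappa(\epsilon)$ there are $c,c'>0$ such that the following holds for all large $K$ and all $m\ge1$. Some $\epsilon$-LDP protocol on an input set of size at least $e^{rK}$ recovers any input held by all users, with probability at least $1-e^{-cK}$. It uses one-bit messages and at most $c'\lceil K/m\rceil$ rounds.*

*(c) Every budget-splitting protocol satisfies $I(X;Z)\le K\kappa_1(\epsilon)$. Moreover, $\kappa_1<\kappa$ for all $\epsilon>0$, and $\kappa/\kappa_1\to2$ as $\epsilon\to0$.*

*Proof.* Part (b) is proved in Appendix A.

(a) Fix a user $k$, and set

$$u=\ln\frac{\sup\ell_k}{\ell_k(X_k)},\qquad v=\ln\frac{\ell_k(X_k)}{\inf\ell_k}.$$

Both are nonnegative, start at zero, and change only when user $k$ speaks. Privacy gives $u+v\le\epsilon$.

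Condition on a transcript after which user $k$ speaks with density $Q$. We use a normalized maximum likelihood density, as in [17]:

$$q(z)=\frac1A\sup_x\ell_k(x)Q(z|x),\qquad A=\int\sup_x\ell_k(x)Q(z|x)\,dz\ \ge\ \sup\ell_k .$$

Given $X_k=x$, the new value of $u$ is $u'=\ln\frac A{\ell_k(x)}+\ln\frac{q(z)}{Q(z|x)}$. Taking the expectation over $z\sim Q(\cdot|x)$ gives

$$\mathbb E\phi(u')=\phi\Big(\ln\frac A{\ell_k(x)}\Big)+D\big(Q(\cdot|x)\|q\big)\ \ge\ \phi(u)+D\big(Q(\cdot|x)\|q\big),$$

since $\phi$ increases on $[0,\infty)$.

Now use infima in place of suprema. The normalizer is then at most $\inf\ell_k$, and $\phi$ decreases on $(-\infty,0]$. The resulting density $\tilde q$ therefore satisfies

$$\mathbb E\phi(-v')\ge\phi(-v)+D\big(Q(\cdot|x)\|\tilde q\big).$$

The conditional information that the message carries about $X$ is at most the posterior average of either divergence. Let $I_k$ be the expected total of these conditional informations over the messages of user $k$. Summing gives $I_k\le\mathbb E\phi(u)$ and $I_k\le\mathbb E\phi(-v)$, evaluated at the end of the transcript. By convexity of $\phi$ and $\phi(0)=0$,

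$$\frac{I_k}{\kappa}\le\mathbb E\Big[\frac{\phi(u)}{\phi(\epsilon)}+\frac{\phi(-v)}{\phi(-\epsilon)}\Big]\le\mathbb E\,\frac{u+v}{\epsilon}\le1 .$$

The chain rule gives $I(X;Z)=\sum_kI_k\le K\kappa$.

(c) Consider random variables $Y$ with mean one and values in some interval $[a,ae^\epsilon]$. For fixed $a$, convexity shows that $\mathbb E[Y\ln Y]$ is largest when $Y$ takes only the two endpoint values. It then equals $\ln a+b(1-a)$, whose maximum is $\kappa_1(\epsilon)$, at $a=1/b$. Products of independent such variables show that $\kappa_1$ is superadditive.

For a message of level $\epsilon_i$ and any fixed $z$, the ratio $Q(z|X_k)/\mathbb EQ(z|X_k)$ is such a variable, with $\epsilon_i$ in place of $\epsilon$, under the current posterior. The message thus carries at most $\kappa_1(\epsilon_i)$ nats. Superadditivity gives the bound.

Finally, $\kappa_1=\phi(\ln b)=\phi(\ln b-\epsilon)$ and $0<\ln b<\epsilon$. Strict convexity gives

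$$\frac{\kappa_1}{\phi(\epsilon)}+\frac{\kappa_1}{\phi(-\epsilon)}<\frac{\ln b}\epsilon+\frac{\epsilon-\ln b}\epsilon=1 .$$

As $\epsilon\to0$, we have $\kappa\sim\epsilon^2/4$ and $\kappa_1\sim\epsilon^2/8$. ∎

### B. Range-Stopping Algorithm

Algorithm 1 attains the capacity. An input is a sequence of $N$ blocks, each from $\{1,\dots,M\}$. The parameters are a small bias $\delta$, a code $w\mapsto C(w)\in\{\pm1\}^B$ for one block, and the threshold

$$\epsilon'=\epsilon-\ln\frac{1+\delta}{1-\delta}>0 .$$

**Algorithm 1: Range stopping**

Each user has a public score, initially zero. It is *active* while the range of its scores so far (maximum minus minimum) is at most $\epsilon'$. For phases $i=1,\dots,N$:

1. Select the $B$ active users of lowest index, and assign them the positions $1,\dots,B$. Abort if there are too few. Hear them over $\lceil B/m\rceil$ rounds.
2. A user at position $j$ with input $x$ is *consistent* if $x_1,\dots,x_{i-1}$ equal the announced blocks $\hat w_1,\dots,\hat w_{i-1}$. If so, it sends $y\in\{\pm1\}$ with probability $(1+\delta yC_j(x_i))/2$. Otherwise it sends a fair coin.
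3. Decode the $B$ bits and announce the result $\hat w_i$.
4. Add $\ln(1+\delta yC_j(\hat w_i))$ to the score of the user at position $j$, where $y$ is its bit.

Once a block is announced, every input that disagrees with it has its likelihood ratio against fair coins frozen near the current score. The privacy loss is therefore governed by the range of the score, rather than by the number of messages.

Sending fair coins on irrelevant inputs is an idea from [8]. For small $\delta$, the rescaled score approaches a Brownian motion with drift $1/2$, and $\kappa(\epsilon)$ is half the mean time for its range to reach $\epsilon$. That time is studied in [18], although our proof does not use this limit.

### C. The Error Floor

**Corollary 1.** *Suppose that $n_t\to\infty$ as $t\to\infty$. As $d\to\infty$ and $K/d\to\infty$, for any $m\ge1$,*

$$\inf_{\epsilon\text{-LDP protocols}}\ \inf_tR_t=\exp\big(-(2+o(1))K\kappa/d\big).$$

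*Every budget-splitting protocol has $R_t\ge e^{-2K\kappa_1/d}/(1+9/\sqrt d)$ for all $t$.*

*Proof.* See Appendix D. ∎

For small $\epsilon$, the optimal floor is thus at most about the square of the floor of any budget-splitting protocol. The gain comes from the dependence between users that the unknown $\theta^*$ creates. If the $X_k$ were independent, the posterior would factorize, and the argument of Theorem 1(c) would bound every protocol by $K\kappa_1$.

## IV. Optimal Learning Curves

### A. Conservation Law

Let $G\sim\mathcal N(0,1)$, and let $\gamma=\gamma(\epsilon)>0$ be the unique solution of

$$e^\epsilon\,\mathbb E(G-\gamma)^+=\mathbb E(\gamma-G)^+. \tag{2}$$

A *target* is a nondecreasing sequence $J=(J_t)_{t\ge0}$ with $J_0=1$. Define

$$J_\infty=\sup_tJ_t,\qquad \mathcal C(J)=\sum_{t\ge1}\frac{J_t-J_{t-1}}{n_t}.$$

**Theorem 2.** *For any $d$, $K$ and $m$, if an $\epsilon$-LDP protocol has $R_t\le1/J_t$ for all $t\ge1$, then*

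$$\mathcal C(J)\le\frac{K\gamma^2}d+\frac9{\sqrt d}, \tag{3}$$

$$\ln J_\infty+\mathcal C(J)\le\frac{2K\kappa}d+\frac{18}{\sqrt d}. \tag{4}$$

*Proof.* See Appendix B. ∎

The proof expresses Fisher information through a posterior mean, as in [19], and splits mutual information as in the Gaussian CEO problem [20]. The new step is to follow the posterior mean of each user's entire noise sequence as one bounded martingale. This charges all horizons to a single budget.

### B. Single-Participation Algorithm

We use a form of the PrivUnitG randomizer of [13]. Let $\psi(y)$ be proportional to $1+(e^\epsilon-1)\mathbf 1\{y>\gamma\}$, with $\mathbb E\psi(G)=1$. For $\|w\|\le1$, the randomizer $\mathcal M(w)$ outputs a vector $V$ whose density with respect to $\mathcal N(0,I_d)$ is

$$1-\|w\|+\|w\|\,\psi\big(\langle V,w/\|w\|\rangle\big),$$

read as $1$ when $w=0$. This density lies between the two values of $\psi$. Hence $\mathcal M$ is $\epsilon$-LDP, and the density is at most $e^\epsilon$. By (2), $\mathbb EV=\gamma w$.

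**Algorithm 2: Single participation**

The inputs are $\eta\in(0,1)$ and disjoint sets $\mathcal S_1,\mathcal S_2,\dots$ of size at most $m$. Set $\theta_0=0$ and $H_0=1$. In round $t$:

1. For each $k\in\mathcal S_t$, set
$$\rho_k^2=(1+\eta)^2d\Big(\frac{L^2}{H_{t-1}}+\frac1{n_{k,t}}\Big),\qquad \Delta_k=\frac{\gamma^2}{(1+\eta)\rho_k^2}.$$
2. User $k$ averages its sample gradients at $\theta_{t-1}$ into $\bar g_k$, and sends $V_k=\mathcal M\big(\bar g_k/\max\{\rho_k,\|\bar g_k\|\}\big)$.
3. Set $H_t=H_{t-1}+\sum_{k\in\mathcal S_t}\Delta_k$ and $g_t=\sum_{k\in\mathcal S_t}\Delta_k\rho_kV_k/\gamma$.
4. Let $\theta_t$ be the projection of $\theta_{t-1}-g_t/H_t$ onto $\Theta$.

The algorithm is $\epsilon$-LDP because each user speaks once.

**Proposition 1.** *There is $c=c(\epsilon,\eta)>0$ such that, for deterministic sets $\mathcal S_t$, Algorithm 2 has $R_t\le(1+2\eta)/H_t$ whenever $\max\{m,\ln K,\ln H_t\}\le cd$.*

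**Theorem 3.** *For each $\eta\in(0,1)$ there is $c=c(\epsilon,\eta)>0$ with the following property. Suppose that $\max\{m,\ln K,\ln J_\infty\}\le cd$ and*

$$L^2\ln J_\infty+\mathcal C(J)\le(1-\eta)\frac{K\gamma^2}d. \tag{5}$$

*Then an $\epsilon$-LDP protocol that hears each user at most once has $R_{t+\lfloor K/m\rfloor}\le(1+\eta)/J_t$ for all $t$.*

*Proof.* Both statements are proved in Appendix C. ∎

The delay $K/m$ is the time needed to hear the population once. Apart from this delay and the terms that vanish with $\eta$ and $1/d$, Theorems 2 and 3 compare as follows.

- For every target, (4) and (5) determine the required number of users within the factor $2L^2\kappa/\gamma^2$. By (2), $\gamma^2\sim\epsilon^2/(2\pi)$ as $\epsilon\to0$ and $\gamma^2\sim2\epsilon$ as $\epsilon\to\infty$. The ratio $2\kappa/\gamma^2$ is therefore bounded, with limits $\pi$ and $1$.
- If $\ln J_\infty=o(K/d)$, so that the target stays away from the floor, then (3) and (5) agree to first order for every $\epsilon$ and $L$.

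### C. Latency and Unknown Horizons

First consider static datasets of sizes $n_k\le\bar n$. Take any selection policy that ignores the content of the messages, as PAUSE does with the rewards used in its experiments. Condition on the latencies and on the policy's randomness. Let $\mathcal V(\tau)$ be the sum of $n_k$ over the *distinct* users in the rounds completed by wall-clock time $\tau$.

**Corollary 2.** *Suppose that $m,\ln K,\ln\bar n=o(d)$ and $\mathcal V(\tau)/(d\bar n\ln(2\bar n))\to\infty$. Over all $\epsilon$-LDP mechanisms and aggregation rules, the optimal risk at time $\tau$ is*

$$(1+o(1))\,\frac d{\gamma^2\,\mathcal V(\tau)}.$$

*It is attained, without knowledge of $\tau$, by spending each user's whole budget at its first selection.*

In this regime, the trade-off among privacy, latency and accuracy reduces to a scheduling problem: hear from distinct users holding as much data as possible by the deadline.

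Next consider growing datasets with $n_t=t$.

**Corollary 3.** *Let $T_0\le T$. Suppose that $m,\ln K,\ln T=o(d)$, $K/m=o(T_0)$ and $K/(d\ln(2T))\to\infty$. Then*

$$\inf_{\epsilon\text{-LDP protocols}}\ \max_{T_0\le t\le T}tR_t=(1+o(1))\,\frac d{K\gamma^2}\Big(1+\ln\frac T{T_0}\Big).$$

The case $T=T_0$ is a known horizon. Being ready to stop anywhere in $[T_0,T]$ thus multiplies the error by exactly $1+\ln(T/T_0)$, to first order. Both corollaries are proved in Appendix D.

## V. Numerical Values

The table evaluates (1) and (2). The last three budgets are among those used in the experiments of [1].

| $\epsilon$ | $\kappa$ | $\kappa_1$ | $\gamma^2$ | $2\kappa/\gamma^2$ |
|---|---|---|---|---|
| 1 | 0.243 | 0.123 | 0.158 | 3.1 |
| 10 | 9.00 | 6.70 | 10.6 | 1.7 |
| 40 | 39.0 | 35.3 | 65.5 | 1.2 |
| 100 | 99.0 | 94.4 | 182.5 | 1.1 |

Range stopping gains most at small budgets. At large budgets and $L=1$, single participation needs only slightly more users than any protocol, for every target covered by Theorem 3.

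## VI. Conclusion

We found the exact lifetime capacity of an LDP user and a conservation law for learning curves. Away from the error floor, one participation per user is asymptotically optimal. At the floor, repeated participation is strictly better, provided that privacy is tracked through the range of the likelihood rather than through a sum of budgets.

The matching results for learning assume high dimension, strong convexity and a common data distribution. The exact constant for targets whose two costs, $\ln J_\infty$ and $\mathcal C(J)$, are comparable remains open.

## Appendix

### A. Proof of Theorem 1(b)

*Privacy.* Fix a transcript in which user $k$ has spoken $p\ge1$ times. Let $W_j$ be its score after $j$ participations. The user was active at its last selection, so $W_0,\dots,W_{p-1}$ have range at most $\epsilon'$.

For any input $x$, the participations at which $x$ is consistent form an initial segment, say of length $j$. If $j=0$, then $\ln(2^p\ell_k(x))=0=W_0$. If $j\ge1$, then $x$ agrees with the announced blocks in the phases of the first $j-1$ participations. Hence

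$$\ln(2^p\ell_k(x))=W_{j-1}+\ln(1\pm\delta).$$

All these values lie in an interval of length $\epsilon'+\ln\frac{1+\delta}{1-\delta}=\epsilon$. This holds whether or not the users agree and whether or not decoding succeeds.

*Lifetime of a user.* Let $W$ be a random walk from zero with independent steps $\zeta=\ln(1+\delta s)$, where $s=\pm1$ with probability $(1\pm\delta)/2$. Then $\mathbb Ee^{-\zeta}=1$. Also, $c_\delta=\mathbb E\zeta$ is the capacity of the binary symmetric channel with crossover probability $(1-\delta)/2$.

Let $\sigma$ be the first time at which the range of $W$ exceeds $\epsilon'$. A long enough run of positive steps forces this event, so $\mu=\mathbb E\sigma$ is finite.

Put $u_j=\max_{i\le j}W_i-W_j$ and $v_j=W_j-\min_{i\le j}W_i$. Then $u_{j+1}=(u_j-\zeta)^+$ and $v_{j+1}=(v_j+\zeta)^+$. For all $y$, we have $\phi(y)\ge\phi(0)$ and $\mathbb E\phi(y-\zeta)=\phi(y)+c_\delta$. Hence $\phi(u_j)-jc_\delta$ and $\phi(-v_j)-jc_\delta$ are supermartingales. Optional stopping and Fatou's lemma give

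$$\mathbb E\phi(u_\sigma)\le\mu c_\delta,\qquad\mathbb E\phi(-v_\sigma)\le\mu c_\delta .$$

At time $\sigma$ the walk is at a new extreme, so one of $u_\sigma,v_\sigma$ exceeds $\epsilon'$. Thus $\phi(u_\sigma)/\phi(\epsilon')+\phi(-v_\sigma)/\phi(-\epsilon')\ge1$. Taking expectations gives

$$\mu c_\delta\ge\kappa(\epsilon'). \tag{6}$$

*Parameters.* Fix $\eta\in(0,1/5)$. Choose $A\ge1$ with $\mathbb E\min\{\sigma,A\}\ge(1-\eta)\mu$, and set

$$B=\lfloor\eta K\mu/A\rfloor,\qquad N=\lfloor(1-3\eta)K\mu/B\rfloor,\qquad M=\lceil e^{(1-\eta)c_\delta B}\rceil .$$

Then $B\le K$, $N$ is bounded as $K$ grows, and $NB\ge(1-4\eta)K\mu$. At any fixed rate below capacity, the binary symmetric channel has codes whose maximal error probability decays exponentially in the block length [21]. We use such a code.

*Reliability.* Let all users hold $w$. Consider an idealized run that always announces the true block. It coincides with the real run until the first decoding error.

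In the idealized run, the signs $yC_j(w_i)$ can be drawn from a separate i.i.d. sequence for each user. The retirement times $\sigma_k$ are then independent copies of $\sigma$. Selection depends only on signs already used, so each phase is a transmission over the binary symmetric channel. Some decoding error therefore occurs with probability $e^{-\Omega(K)}$.

By Hoeffding's inequality, $\sum_k\min\{\sigma_k,A\}\ge(1-2\eta)K\mu$ except with probability $e^{-\Omega(K)}$. On this event, suppose that fewer than $B$ users are active before some phase. The retired users have then sent at least

$$(1-2\eta)K\mu-AB\ge(1-3\eta)K\mu\ge NB$$

bits. This is impossible, since at most $(N-1)B$ bits have been sent. So the run does not abort.

Finally, (6) gives $\ln M^N\ge(1-5\eta)K\kappa(\epsilon')$, which exceeds $rK$ for small $\delta$ and $\eta$. The number of rounds is $N\lceil B/m\rceil$. ∎

### B. Proof of Theorem 2

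Put $J_*=1+9/\sqrt d$.

**Lemma 1.** *For every $\epsilon$-LDP protocol there are numbers $a_{k,t}\ge0$ with $\sum_ta_{k,t}\le\gamma^2$ for each $k$, such that for all $T$,*

$$\frac1{R_T}\le J_*+\frac1d\sum_{t\le T}\sum_kn_{k,t}a_{k,t}, \tag{7}$$

$$\ln\frac1{J_*R_T}+\frac1d\sum_{t\le T}\sum_ka_{k,t}\le\frac{2K\kappa}d. \tag{8}$$

*If user $k$ is never selected in round $t$, then $a_{k,t}=0$. For budget-splitting protocols, (8) holds with $\kappa_1$.*

*Proof.* We use Gaussian mean estimation with a random mean $\theta$. Its prior on $\Theta$ is $\pi(\theta)\propto(1-\|\theta\|^2/d)^p$, with $p=1+\sqrt d$. Then $s=\|\theta\|^2/d$ has the $\mathrm{Beta}(d/2,p+1)$ law, and

$$\mathbb E\|\nabla\ln\pi\|^2=\frac{4p^2}d\,\mathbb E\frac s{(1-s)^2}=\frac p{p-1}(d+2p)\le dJ_*. \tag{9}$$

Let $Z$ be the transcript of the first $T$ rounds. Write the samples of user $k$ as $\theta+\omega_{k,j}$ for $j\le n_{k,T}$, and stack the noises into a standard Gaussian vector $\omega_k$.

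Given $\theta$ and any prefix of $Z$, the vectors $\omega_k$ are independent. The law of $\omega_k$ is the standard Gaussian reweighted by $\ell_k$. Let $h_k=(h_{k,j})_j$ be its mean. As messages arrive, $h_k$ is a martingale that starts at zero.

For any unit vector $e$, (2) gives, under the standard Gaussian law,

$$\mathbb E\big[\ell_k\cdot(\langle e,\omega_k\rangle-\gamma)\big]\le(\inf\ell_k)\big(e^\epsilon\mathbb E(G-\gamma)^+-\mathbb E(\gamma-G)^+\big)=0 .$$

Hence $\|h_k\|\le\gamma$ at all times.

Let $a_{k,t}$ be the mean squared increment of $h_k$ in round $t$. This increment vanishes unless user $k$ speaks, and it is supported on the blocks $j\le n_{k,t}$. In particular, $a_{k,t}$ does not depend on $T$. Orthogonality of martingale increments gives $\sum_{t\le T}a_{k,t}=\mathbb E\|h_k\|^2\le\gamma^2$.

*Proof of (7).* Differentiating the Gaussian densities under the integral gives

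$$\nabla_\theta\ln p(Z|\theta)=\sum_{k,j}h_{k,j}.$$

This is also a martingale in the messages. A message from user $k$ in round $t$ changes at most $n_{k,t}$ of its terms, all of which belong to $h_k$. By orthogonality and the Cauchy–Schwarz inequality,

$$\mathbb E\|\nabla_\theta\ln p(Z|\theta)\|^2\le\sum_{t\le T}\sum_kn_{k,t}a_{k,t}.$$

For a continuously differentiable prior that vanishes on the boundary, the van Trees inequality [22] states that

$$\mathbb E\|\theta_T-\theta\|^2\ge\frac{d^2}{\mathbb E\|\nabla\ln\pi\|^2+\mathbb E\|\nabla_\theta\ln p(Z|\theta)\|^2}.$$

The left side is at most $dR_T$, so (9) gives (7).

*Proof of (8).* Since $\theta\to X\to Z$ is a Markov chain, Theorem 1 gives

$$I(\theta;Z)+I(X;Z|\theta)=I(X;Z)\le K\kappa,$$

with $\kappa_1$ in the budget-splitting case.

A law with mean $h$ has divergence at least $\|h\|^2/2$ from the standard Gaussian. Hence $I(X;Z|\theta)\ge\frac12\sum_k\mathbb E\|h_k\|^2$.

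Stam's inequality [23] bounds the differential entropy of $\theta$ below by $\frac d2\ln\big(2\pi e\,d/\mathbb E\|\nabla\ln\pi\|^2\big)$. The entropy of $\theta$ given $Z$ is at most $\frac d2\ln(2\pi eR_T)$, because Gaussians maximize entropy at a given second moment. Thus $I(\theta;Z)\ge\frac d2\ln\frac1{J_*R_T}$, and (8) follows. ∎

To prove the theorem, fix $T$. Set $w_t=1/n_t-1/n_{t+1}$ for $t<T$, and $w_T=1/n_T$. These weights are nonnegative, and $\sum_{t=r}^Tw_t=1/n_r$. Summation by parts and (7) give

$$\sum_{t\le T}\frac{J_t-J_{t-1}}{n_t}=\sum_{t\le T}w_t(J_t-1)\le\frac9{\sqrt d}+\frac1d\sum_{t\le T}\sum_ka_{k,t}.$$

The double sum is at most $K\gamma^2$, which gives (3) as $T\to\infty$. Bounding it by (8) instead, and using $\ln J_*\le9/\sqrt d$, gives (4). ∎

### C. Proofs of Proposition 1 and Theorem 3

Write $\lambda=\gamma^2/((1+\eta)^3d)$, so that

$$\Delta_k\Big(\frac{L^2}{H_{t-1}}+\frac1{n_{k,t}}\Big)=\lambda. \tag{10}$$

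Let $D_t=H_t-H_{t-1}$ and $\alpha_t=D_t/H_t$. For small $c$, the condition $m\le cd$ makes $d$ large and ensures $m\lambda\le\eta$. Thus $D_t\le\eta H_{t-1}$.

*Proof of Proposition 1.* Put $e_t=\theta_t-\theta^*$ and $Y_t=H_t\|e_t\|^2/d$, so $Y_0\le1$. Let $\mathbb E_t$ denote expectation given the transcript before round $t$. The users in $\mathcal S_t$ have not spoken before. Their data are therefore independent of this transcript, and their messages are conditionally independent.

*Step 1: clipping bias.* Suppose that $Y_{t-1}\le1+\eta$. Write $\bar g_k=\nabla F(\theta_{t-1})+\zeta/\sqrt n$ with $n=n_{k,t}$. The vector $\zeta$ satisfies the bound in A2. Let $\zeta_1$ be its component along $\nabla F(\theta_{t-1})$, or along any direction if this gradient is zero. By A1 and $2xy\le\eta x^2+y^2/\eta$,

$$\|\bar g_k\|^2\le(1+\eta)^2\frac{L^2d}{H_{t-1}}+\frac{\|\zeta\|^2+\zeta_1^2/\eta}n .$$

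Consequently,

$$(\|\bar g_k\|^2-\rho_k^2)^+\le(\|\zeta\|^2-(1+\eta)d)^++\eta^{-1}(\zeta_1^2-\eta^2d)^+ .$$

Averaging A2 over a Gaussian $w$, as in [24], gives $\mathbb Ee^{y\|\zeta\|^2}\le(1-2y)^{-d/2}$ for $0\le y<1/2$. Take $y=\eta/(2+2\eta)$ and use $x^+\le e^{yx}/y$. The first term then has mean at most $(4/\eta)e^{-\eta^2d/8}$. The tail bound $\mathbb P(\zeta_1^2>x)\le2e^{-x/2}$ gives the same bound for the second term.

Clipping moves $\bar g_k$ by $(\|\bar g_k\|-\rho_k)^+$, which is at most the square root of the left side. Hence

$$\|\mathbb E_tg_t-D_t\nabla F(\theta_{t-1})\|\le D_t\beta,\qquad\beta=\sqrt{8/\eta}\;e^{-\eta^2d/16}. \tag{11}$$

*Step 2: size of the update.* We have $g_t=\sum_k\sqrt{\Delta_k/(1+\eta)}\,V_k$. The joint conditional density of the $V_k$ is at most $e^{\epsilon m}$ times that of independent standard Gaussians. The chi-square tail bound therefore gives

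$$\mathbb P(\|g_t\|^2>dD_t)\le e^{\epsilon m-\eta^2d/8}. \tag{12}$$

*Step 3: fluctuations.* For each unit vector $e$, the conditional law of $V_k$ satisfies $\mathbb P(|\langle e,V_k\rangle|>x)\le2e^{\epsilon-x^2/2}$. Hence $\langle e,V_k-\mathbb E_tV_k\rangle$ is sub-Gaussian, with a variance proxy $s^2$ that depends only on $\epsilon$. Define the martingale differences

$$M_t=-\frac2d\,\langle e_{t-1},g_t-\mathbb E_tg_t\rangle\,\mathbf 1\{Y_{t-1}\le1+\eta\}.$$

The conditional variance proxy of $M_t$ is at most $8s^2D_t/(dH_{t-1})\le16s^2\alpha_t/d$. Since $\sum_{i\le t}(H_i/H_t)\alpha_i=1-1/H_t$ and $H_i\le H_t$,

$$\mathbb P\Big(\sum_{i\le t}\frac{H_i}{H_t}M_i>\frac\eta2\Big)\le e^{-\eta^2d/(128s^2)}. \tag{13}$$

*Step 4: induction.* Projection onto $\Theta$ does not increase the error, so

$$H_t\|e_t\|^2\le H_t\|e_{t-1}\|^2-2\langle e_{t-1},g_t\rangle+\|g_t\|^2/H_t .$$

Suppose that $Y_{t-1}\le1+\eta$ and $\|g_t\|^2\le dD_t$. We use (11) together with

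$$\langle e_{t-1},\nabla F(\theta_{t-1})\rangle\ge\|e_{t-1}\|^2,\quad H_t-2D_t\le(1-\alpha_t)H_{t-1},\quad\|e_{t-1}\|\le2\sqrt d .$$

These give

$$Y_t\le(1-\alpha_t)Y_{t-1}+\alpha_t(1+4\beta H_t)+M_t .$$

For small $c$, we have $4\beta H_t\le\eta/2$.

Exclude the events in (12) and (13) for all nonempty rounds up to $t$; there are at most $K$ such rounds. Since $1-\alpha_t=H_{t-1}/H_t$, unrolling the recursion shows by induction that

$$Y_t\le\frac1{H_t}+\Big(1+\frac\eta2\Big)\Big(1-\frac1{H_t}\Big)+\frac\eta2\le1+\eta .$$

On the excluded events, $\|e_t\|^2\le4d$. Therefore

$$R_t\le\frac{1+\eta}{H_t}+4K\big(e^{\epsilon m-\eta^2d/8}+e^{-\eta^2d/(128s^2)}\big).$$

For small $c$, the last term is at most $\eta/H_t$. ∎

*Proof of Theorem 3.* In round $t$, add new users to $\mathcal S_t$ one at a time. Stop when there are $m$ of them, or when one more would make $H_t$ exceed $J_t$. This rule is deterministic and keeps $H_t\le J_t$. We first count the users it takes from an unlimited supply.

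For $1<x<J_\infty$, let $\nu(x)=n_i$, where $i$ is the first round with $J_i\ge x$. Then

$$\int_1^{J_\infty}\Big(\frac{L^2}x+\frac1{\nu(x)}\Big)dx=L^2\ln J_\infty+\mathcal C(J).$$

A user added in round $t$ moves the running value of $H$ across an interval of length $\Delta_k$. On this interval, $x\le(1+\eta)H_{t-1}$ and $\nu(x)\le n_t$. By (10), the interval contributes at least $\lambda/(1+\eta)$ to the integral. The intervals do not overlap, so the number of users is at most

$$\frac{(1+\eta)^4d}{\gamma^2}\big(L^2\ln J_\infty+\mathcal C(J)\big).$$

Now run the construction with $\eta/5$ in place of $\eta$. By (5), it takes at most $K$ users.

At most $\lfloor K/m\rfloor$ rounds are full, so some round $i\in[t,t+\lfloor K/m\rfloor]$ is not. In that round, one more user would have exceeded $J_i$, and would have added at most $\lambda H_{i-1}\le(\eta/5)H_i$. Thus $H_i\ge J_t/(1+\eta/5)$. Proposition 1 gives

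$$R_{t+\lfloor K/m\rfloor}\le\frac{(1+2\eta/5)(1+\eta/5)}{J_t}\le\frac{1+\eta}{J_t}.\qquad∎$$

### D. Proofs of the Corollaries

*Proof of Corollary 1.* Both lower bounds follow from (8).

For the upper bound, fix $0<r<\kappa$. For large $K/d$, the volume bound gives a set of at most $e^{rK}$ points that covers the ball of radius $2\sqrt d$ within distance $6\sqrt d\,e^{-rK/d}$. The server publishes a vector $U$ drawn uniformly from $\Theta$.

Each user runs projected stochastic gradient descent on its own samples. The stochastic gradients have second moment at most $(4L^2+1)d$ on $\Theta$. After $n$ steps of sizes $1/j$, the estimate $\tilde\theta_k$ therefore has mean squared error at most $4(4L^2+1)d/n$ [25]. The user's input to Algorithm 1 is the index of the covering point nearest to $\tilde\theta_k+U$.

The boundaries between nearest-point cells lie in finitely many hyperplanes. The probability that $\theta^*+U$ is within distance $y$ of them tends to zero with $y$, uniformly in $\theta^*$. We may thus wait until, with probability at least $1-e^{-K}$, all users hold the index of the point nearest to $\theta^*+U$.

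The server then applies Theorem 1(b), subtracts $U$ from the decoded point, and projects onto $\Theta$. If the run aborts, it outputs zero. The risk is at most

$$36e^{-2rK/d}+4e^{-K}+4e^{-cK}.$$

The first term dominates as $d\to\infty$. Letting $r\uparrow\kappa$ completes the proof. ∎

*Proof of Corollary 2.* After conditioning, the selected sets are deterministic. By (7), the inverse risk is at most $J_*+\gamma^2\mathcal V(\tau)/d$. This gives the lower bound.

For the upper bound, run Algorithm 2 on first selections only, and let $H$ be the value of $H_t$ at time $\tau$. Write $\Lambda=\lambda\mathcal V(\tau)$. By (10),

$$\Delta_k\le\lambda n_k\le\Delta_k(1+L^2\bar n/H_{t-1}).$$

Summing, and using $D_t/H_{t-1}\le2\ln(H_t/H_{t-1})$, gives

$$H\le1+\Lambda,\qquad\Lambda\le H+2L^2\bar n\ln H .$$

The assumptions imply $\bar n\ln(1+\Lambda)=o(\Lambda)$ and $\ln H=o(d)$. Hence $H=(1+o(1))\Lambda$. Apply Proposition 1 and let $\eta$ tend to zero slowly. ∎

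*Proof of Corollary 3.* Put $y^*=K\gamma^2/\big(d(1+\ln(T/T_0))\big)$. The assumptions imply $y^*\to\infty$ and $T_0\to\infty$.

Suppose that $R_t\le1/(yt)$ on $[T_0,T]$; for the lower bound we may assume $y\ge1$. Output zero before round $T_0$, and freeze the output after round $T$. The protocol then meets the target that equals $1$ before $T_0$ and $y\min\{t,T\}$ from $T_0$ on. This target has

$$\mathcal C(J)=y\Big(1+\sum_{T_0<t\le T}\frac1t\Big)-\frac1{T_0}.$$

By (3), $y\le(1+o(1))y^*$.

Conversely, take $y=(1-2\eta)y^*$, and start the same target at round $T_0-\lfloor K/m\rfloor=(1-o(1))T_0$. Then $\mathcal C(J)\le(1-2\eta+o(1))K\gamma^2/d$. Also, $\ln J_\infty=\ln(yT)$ is both $o(K/d)$ and $o(d)$. Theorem 3 applies and gives $tR_t\le(1+\eta+o(1))/y$ throughout $[T_0,T]$. Letting $\eta\to0$ completes the proof. ∎
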